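\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\be}{\mathbb E}
\newcommand{\bp}{\mathbb P}

\title{Learning Operators by Stochastic Gradient Descent with Singular Kernels: Exact Rates and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Shi proved convergence rates for regularized stochastic gradient descent (SGD) with Hilbert-valued outputs and a bounded kernel. We study how far the boundedness assumption can be weakened. It suffices that the square of the integral operator has a bounded kernel, so no reproducing kernel Hilbert space (RKHS) need exist. For capacity exponents $1<s<2$, the last iterate attains the minimax rate without averaging or logarithmic factors. Its tails are in general only polynomial, and we find the sharp exponent. For periodic Mat\'ern kernels of every order $0<k<d/2$, we determine up to constants the best error over all stable step sizes, regularization parameters and averaging weights. SGD is always consistent, and it is minimax optimal exactly when $k>d/4$. We also answer, for their kernels, a question of Yang and Shi on parametric elliptic PDEs with coefficient bounds $j^{-\beta}$. Convergence uniform in the number of parameters is possible exactly when $\beta>2$ for the prediction error, and exactly when $\beta>3$ for the estimation error.
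\end{abstract}

\section{Introduction}

This paper concerns the regression model
\begin{equation}\label{model}
y=h^\dagger(x)+\epsilon .
\end{equation}
The input $x$ has law $\rho_\X$ on a Polish space $\X$, and the output takes values in a separable Hilbert space $\Y$. The noise is centered and independent of $x$, with $\sigma^2=\be\|\epsilon\|_\Y^2<\infty$. We write $\|\cdot\|_q$ for the $L^q(\rho_\X)$ norm of a scalar or $\Y$-valued function. The prediction error of an estimator $h$ is $\|h-h^\dagger\|_2^2$.

Let $\K:\X\times\X\to\mathbb R$ be symmetric and measurable, and put $\K_x=\K(x,\cdot)$. Throughout, we suppose that $\sup_x\|\K_x\|_1<\infty$ and that the integral operator $Lf=\int f(x)\K_x\,d\rho_\X(x)$ is positive semidefinite on $L^2$. We scale $\K$ so that $\|L\|\le1$. Given independent samples $(x_t,y_t)$ from \eqref{model}, regularized SGD with the operator-valued kernel $\K I$ is
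\begin{equation}\label{iter}
h_1=0,\qquad h_{t+1}=(1-\eta_t\lambda_t)h_t-\eta_t\big(h_t(x_t)-y_t\big)\K_{x_t}.
\end{equation}
We call a deterministic schedule \emph{stable} if $\eta_t,\lambda_t\ge0$ and $\eta_t(1+\lambda_t)\le1$ for all $t$. Our general upper bounds use two such schedules.

\textbf{The finite-horizon setting.} The sample size $T$ is known, $\eta_t=T^{-\theta}$ with $0<\theta<1$, and $\lambda_t=0$.

\textbf{The online setting.} Here $\eta_t=(t+2)^{-\theta}$ and $\lambda_t=(t+2)^{\theta-1}$ with $1/2<\theta<1$.

\medskip
Building on the scalar theory of \citet{yp08} and \citet{ty14}, \citet{ys25} analyze \eqref{iter} for a source exponent $r>0$ and a capacity exponent $s\le1$. Up to logarithms, their prediction rate is $T^{-(2r+1)/(2r+2)}$, and it saturates at $T^{-2/3}$ online. It holds in expectation and, with a factor $\log^4(2/\delta)$, with high probability. They make the standard assumption $\sup_x\K(x,x)\le\kappa^2$, which enters in three places. The step sizes are kept below $\kappa^{-2}$. Mat\'ern kernels on $\mathbb R^d$ must have order $k>d/2$. In their application to parametric PDEs, the coefficients must decay like $j^{-\beta}$ with $\beta>3$, and they ask whether this can be relaxed.

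Iteration \eqref{iter} uses $\K(x_i,x_t)$ only for $i<t$. It therefore makes sense for kernels that blow up on the diagonal, although there is then no RKHS and no ridge estimator. We show that it continues to work for such kernels, and we locate the points at which each guarantee is lost. First, we prove the rate $T^{-(2r+1)/(2r+1+s)}$ for $1<s\le2$. Second, we show that the confidence level costs $\delta^{-2/q}$ for any $2\le q<s/(s-1)$, and that no $q>s/(s-1)$ is possible. Third, we prove a lower bound for every stable schedule and every averaging rule. Together with a matching upper bound, it gives the exact rate of SGD for Mat\'ern kernels of all orders $k<d/2$, with a transition at $k=d/4$. Lastly, we find the exact decay thresholds for the PDE kernels of \citet{ys25}.

Section \ref{results} states the main theorems, and Section \ref{discussion} compares them with earlier work. Section \ref{pde} treats parametric PDEs. Sections \ref{decomposition} and \ref{basic} contain the error decomposition and the estimates it requires. The main theorems are proved in Sections \ref{expected}--\ref{matern}. The appendices contain the remaining proofs.

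\section{Main Results}\label{results}

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ independent of $t$, $T$ and $\delta$, and $A\asymp B$ if also $B\lesssim A$.

\subsection{Assumptions}

\begin{assumption}[Capacity condition]\label{a1}
There are $s\in(1,2]$ and $Q>0$ such that, for almost every $x$,
\[
\|(L+\lambda I)^{-1}\K_x\|_2^2\le Q\lambda^{-s},\qquad 0<\lambda\le1 .
\]
\end{assumption}

Suppose that $L$ has eigenpairs $(\mu_n,f_n)$. Since $\mu^2/(\mu+\lambda)^2\le(\mu/\lambda)^s$, Assumption \ref{a1} follows from
\begin{equation}\label{emb}
\sup_x\sum_n\mu_n^sf_n(x)^2\le Q,
\end{equation}
which says that $L^s$ has a bounded kernel. For $s\le1$ this is the embedding condition of \citet{fs20}, and for $s=1$ it is boundedness of $\K$. For $s>1$ it allows $\mathrm{Tr}(L)=\infty$.

\begin{assumption}[Regularity condition]\label{a2}
There are $r>-1/2$ and $G>0$ such that $h^\dagger=L^{r+1/2}g$ with $\|g\|_2\le G$.
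\end{assumption}

For bounded kernels and $r>0$, this is the regularity condition of \citet{ys25}. From now on we set
\begin{equation}\label{exponents}
\alpha=2r+1,\qquad \gamma=\frac{\alpha}{\alpha+s},\qquad \theta=1-\frac1{\alpha+s},\qquad s'=\frac{s}{s-1}.
\end{equation}
Note that $\theta>\gamma$.

Our main example is the \emph{periodic Mat\'ern kernel} of order $0<k<d/2$. Here $\X=\mathbb R^d/\mathbb Z^d$ carries the uniform law and $\K(x,x')=J(x-x')$, where $J$ has Fourier coefficients
\[
\mu_\xi=(1+|\xi|^2)^{-k},\qquad \xi\in\mathbb Z^d.
\]
Put $s=d/(2k)$. The function $J$ is a periodized Bessel potential, so \citep[Chapter V, \S3]{stein70}
\begin{equation}\label{sing}
J(z)\asymp|z|^{2k-d}=|z|^{-d/s'},
\end{equation}
where $|z|$ is the distance to $0$ on the torus. The value assigned to $J(0)$ is irrelevant. If $k>d/4$, then $\sum_\xi\mu_\xi^2/(\mu_\xi+\lambda)^2\lesssim\lambda^{-s}$, and Assumption \ref{a1} holds. Assumption \ref{a2} with $G=1$ and $\alpha=\tau/k$ describes the Bochner--Sobolev ball
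\[
\mathcal F_\tau=\Big\{h:\ \sum_\xi(1+|\xi|^2)^\tau\|\widehat h(\xi)\|^2\le1\Big\}.
\]
For Gaussian noise, the minimax squared error over $\mathcal F_\tau$ has the classical order $T^{-2\tau/(2\tau+d)}=T^{-\gamma}$, in both $L^1$ and $L^2$ \citep{stone82,tsy09}.

\subsection{Error Bounds in Expectation}

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\theta$ be given by \eqref{exponents}. Use the finite-horizon setting with any $r>-1/2$, or the online setting with $0<r\le1/2$. Then for all $T\ge1$,
\[
\be\|h_{T+1}-h^\dagger\|_2^2\le c_1T^{-\frac{2r+1}{2r+1+s}}.
\]
The constant $c_1$ depends only on $r,s,Q,G$ and $\sigma$.
\end{theorem}

By the Mat\'ern example, the rate is minimax optimal for $1<s<2$. Condition \eqref{emb} with $s>2$ gives no bound on the prediction error. Indeed, for $k=d/4$ it holds with every $s>2$, while $\K_x\notin L^2$. The term $\eta_T\epsilon_T\K_{x_T}$ then makes the expected prediction error infinite whenever $\eta_T\sigma>0$.

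\subsection{High-probability Error Bounds}

\begin{theorem}\label{thm2}
In the online setting of Theorem \ref{thm1}, suppose that $\|\epsilon\|_\Y\le\sigma_b$ almost surely. Let $q=2$ or $2<q<s'$. Then for all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|h_{T+1}-h^\dagger\|_2^2\le c_2\big(T^{-\gamma}+T^{-\theta}\delta^{-2/q}\big).
\]
The constant $c_2$ depends only on $q,r,s,Q,G$ and $\sigma_b$. Moreover, $\|h_t-h^\dagger\|_2^2=O(t^{-\gamma})$ almost surely.
\end{theorem}

Since $\theta>\gamma$, the confidence level appears only in a term of lower order in $T$. The next result shows that the limit $s'$ is sharp. In particular, the factor $\log^4(2/\delta)$ available for bounded kernels does not extend to any $s>1$.

\begin{proposition}\label{tail}
Consider the periodic Mat\'ern kernel with $d/4<k<d/2$, any $h^\dagger\in L^2$ and any noise with $\sigma>0$. Fix $T\ge2$ and a stable schedule with $\eta_{T-1}\eta_T>0$. There is $c_T>0$ such that, for all sufficiently small $\delta$,
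\[
\bp\big(\|h_{T+1}-h^\dagger\|_2^2\ge c_T\delta^{-2/s'}\big)\ge\delta .
\]
\end{proposition}

\subsection{Exact Rates for Mat\'ern Kernels}

For $k\le d/4$ the iterates have spikes that are not square integrable. This alone does not prevent them from being accurate at most inputs, so we now measure the error in $L^1$. Define
\[
\mathcal R_T=\inf\ \sup_{h^\dagger\in\mathcal F_\tau}\big(\be\|\bar h-h^\dagger\|_1\big)^2 .
\]
The infimum is over all stable schedules and all deterministic convex combinations $\bar h$ of $h_1,\dots,h_{T+1}$. Both may depend on $T$.

\begin{theorem}\label{thm3}
Consider the periodic Mat\'ern kernel of order $0<k<d/2$. Fix $\tau>0$ and any noise law with $0<\sigma<\infty$. For all sufficiently large $T$,
\[
\mathcal R_T\asymp
\begin{cases}
T^{-\frac{2\tau}{2\tau+d}}, & \text{when } d/4<k<d/2,\\[3pt]
\big(T/\log T\big)^{-\frac{2\tau}{2\tau+d}}, & \text{when } k=d/4,\\[3pt]
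T^{-\frac{4k\tau}{d(\tau+2k)}}, & \text{when } 0<k<d/4.
\end{cases}
\]
In each case the rate is attained by the last iterate, with a constant step size and no regularization.
\end{theorem}

Thus SGD converges at an algebraic rate for every $0<k<d/2$, and it is minimax optimal if and only if $k>d/4$. The loss has a simple source. The training input nearest to a test point lies at distance about $T^{-1/d}$, so by \eqref{sing} it contributes noise of size $\eta T^{1/s'}$. For $k<d/4$ this single term is comparable to the sum of all the others.

\section{Discussion}\label{discussion}

\noindent\textbf{General input distributions.}
Assumption \ref{a1} does not rely on the symmetry of the torus. The following result is proved in Appendix \ref{appA}.

\begin{proposition}\label{sobolev}
Let $\rho_\X$ have a density bounded by $D$ on $\mathbb R^d$, and let $d/4<k<d/2$. Let $\K(x,x')=D^{-1}J(x-x')$, where $J$ has Fourier transform $(1+|\xi|^2)^{-k}$. Then Assumption \ref{a1} holds with $s=d/(2k)$, and every $h^\dagger\in H^k(\mathbb R^d;\Y)$ satisfies Assumption \ref{a2} with $r=0$.
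\end{proposition}

For example, SGD with the screened Coulomb potential $e^{-2\pi|z|}/|z|$ learns $H^1(\mathbb R^3;\Y)$ at the minimax rate $T^{-2/5}$. Least squares with an $H^1$ penalty is ill-posed in this dimension.

\medskip
\noindent\textbf{Relation to earlier work.}
For bounded kernels, minimax rates have been obtained, in suitable ranges of $r$, by averaging \citep{db16}, step decay \citep{zllf25} and multiple passes \citep{prb18}. \citet{zs22} and \citet{bs24} obtain them by truncating an orthogonal expansion of the kernel at a growing level. \citet{ppxp24} allow non-summable spectra in finite dimension, with a step size that shrinks with the trace. \citet{wu25} show that SGD can outperform gradient descent when the spectrum decays slowly, again with steps below the inverse trace.

The closest idea is due to \citet{rs26}. In a stylized spiked model, they observe that one-pass SGD can predict well with steps that overshoot the training labels. Our steps are of this kind, since $\eta_t\K(x,x)$ is unbounded. To our knowledge, the rates, tail exponent and lower bounds given here for singular kernels are new.

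Square integrability is also a threshold in the analysis of other estimators, including Nadaraya--Watson regression with singular weights \citep{brt19} and graph Laplacian smoothing \citep{gbt21}. For $k=\tau=1$ and $d\ge3$, the exponents in Theorem \ref{thm3} agree with the in-sample upper bounds of \citet{gbt21}, who leave their tightness for $d\ge5$ open. Our lower bound concerns SGD and does not settle that question. Heavy tails of SGD are known to develop in stationarity \citep{gsz21}. Those in Proposition \ref{tail} arise in two steps, from two nearby inputs.

\medskip
\noindent\textbf{Remarks on scope.}
The lower bound of Theorem \ref{thm3} does not cover general momentum methods, unstable steps or data-dependent schedules. The thresholds in the next section concern the kernel family of \citet{ys25}, and are not lower bounds for arbitrary learning methods.

\section{Applications to Parametric PDEs}\label{pde}

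We use the setting of \citet[Section 4.2]{ys25}. Let $\Y=H_0^1$ on a bounded Lipschitz domain, with the norm $\|\nabla v\|_{L^2}$, and let $0\ne f\in H^{-1}$. For $\zeta\in\X=[-1,1]^N$, let $h^\dagger(\zeta)\in\Y$ be the solution $u$ of
\[
-\nabla\cdot\Big(\Big(a_0+\sum_{j=1}^N\zeta_ja_j\Big)\nabla u\Big)=f .
\]
The sequence $(a_j)_{j\ge0}\subset L^\infty$ is fixed, and the diffusion coefficient is at least $a_{\min}>0$ for all $N$ and $\zeta$. We are given positive bounds $B_j\ge\|a_j\|_\infty$ with $\sum_{j\ge1}B_j<\infty$. The noise is bounded by $\sigma_b$.

The law $\rho_\X$ is the product arcsine law or the uniform law. Let $\mathsf p_\nu$, $\nu\in\mathbb N_0^N$, be the corresponding orthonormal Chebyshev or Legendre polynomials. The kernels of \citet{ys25} are
\begin{equation}\label{kernel}
\K_N(\zeta,\zeta')=\sum_\nu\omega^\nu\mathsf p_\nu(\zeta)\mathsf p_\nu(\zeta'),\qquad \omega^\nu=\prod_{j=1}^N\omega_j^{\nu_j},\qquad\omega_j=\rho_j^{-1/2},
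\end{equation}
where the radii $\rho_j>1$ satisfy
\begin{equation}\label{budget}
\sum_{j=1}^N\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)B_j\le\frac{a_{\min}}2 .
\end{equation}
Let $\mathcal H_N$ be the RKHS of $\K_NI$. The estimation error of $h$ is $\|h-h^\dagger\|_{\mathcal H_N}^2$.

We use one result of that paper. Put $M=2\|f\|_{H^{-1}}/a_{\min}$. Under \eqref{budget}, its Propositions 4.1 and E.1 with $r=1/2$ give, for both laws,
\begin{equation}\label{source}
\sup_\zeta\|h^\dagger(\zeta)\|_\Y\le M,\qquad
\|L^{-1}h^\dagger\|_2^2\le M^2\prod_{j=1}^N\frac{(1+\omega_j^2)^2(1+3\omega_j^2)}{(1-\omega_j^2)^3}.
\end{equation}

\begin{theorem}\label{thm4}
\begin{enumerate}
\item[(1)] Suppose that $\sum_jB_j^p<\infty$ for some $p\in(1/3,1/2]$. Choose
\[
\rho_j=1+\frac{a_{\min}B_j^{p-1}}{\sum_{i\ge1}B_i^p},\qquad \theta=\frac{1+p}2 .
\]
Then \eqref{budget} holds, and the online iterates satisfy
\[
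\be\|h_{T+1}-h^\dagger\|_2^2\le c_3T^{-(1-p)}
\]
with $c_3$ independent of $N$ and $T$. The high-probability bound of Theorem \ref{thm2} also holds uniformly in $N$, with $r=1/2$ and $s=2p/(1-p)$.

\item[(2)] Let the radii satisfy \eqref{budget}; they may depend on $N$. Put $\Lambda_i=\sum_{j\le N}\omega_j^i$ and $A_0=a_{\min}+2\sum_{j\ge1}B_j$. Then
\begin{equation}\label{holder}
\Lambda_1\ge A_0^{-1/2}\Big(\sum_{j\le N}B_j^{1/3}\Big)^{3/2},\qquad
\Lambda_2\ge A_0^{-1}\Big(\sum_{j\le N}B_j^{1/2}\Big)^2 .
\end{equation}
Let $\|\cdot\|_{(1)}=\|\cdot\|_{\mathcal H_N}$ and $\|\cdot\|_{(2)}=\|\cdot\|_2$. For $i\in\{1,2\}$, with probability at least $1-3T^2e^{-\Lambda_i/8}$, every function $h=\sum_{t\le T}v_t\K_N(\zeta_t,\cdot)$ with $v_t\in\Y$ satisfies
\[
\|h-h^\dagger\|_{(i)}^2\ge\|h^\dagger\|_2^2-TM^2e^{-\Lambda_i/8}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appB}. Part (2) covers every schedule, stable or not, and holds even without noise. The equation gives $\|h^\dagger\|_2\ge\|f\|_{H^{-1}}/(\|a_0\|_\infty+\sum_jB_j)$ for all $N$. Combining Theorem \ref{thm4} with the estimation bound of \citet{ys25} for $\beta>3$ therefore yields the following.

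\begin{corollary}
Let $B_j=Bj^{-\beta}$ with $\beta>1$, and consider SGD with the kernels \eqref{kernel}--\eqref{budget}. The radii and schedule can be chosen so that the prediction error tends to zero in probability, uniformly in $N$, if and only if $\beta>2$. For the estimation error, this is possible if and only if $\beta>3$.
\end{corollary}

For $2<\beta\le3$, part (1) attains every prediction exponent below $1-1/\beta$. At $\beta=3$ this meets the exponent $2/3$ of \citet{ys25}. For $\beta<2$, part (2) shows that $\exp(cN^{2-\beta})$ samples are necessary.

\section{Error Decomposition}\label{decomposition}

Put $e_t=h_t-h^\dagger$, and let $\be_{t-1}$ denote expectation given the first $t-1$ samples. Iteration \eqref{iter} reads
\[
e_{t+1}=\big(I-\eta_t(L+\lambda_tI)\big)e_t-\eta_t\lambda_th^\dagger+\eta_t\epsilon_t\K_{x_t}+\eta_t\mathcal B_t,
\qquad \mathcal B_t=Le_t-e_t(x_t)\K_{x_t},
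\]
and $\be_{t-1}\mathcal B_t=0$. For $t\le l$ define
\[
\Gamma_{t,l}(\mu)=\eta_t\prod_{j=t+1}^l\big(1-\eta_j(\mu+\lambda_j)\big),\qquad \pi_{t,l}=\Gamma_{t,l}(0),
\]
and write $\Gamma_{t,l}$ for $\Gamma_{t,l}(L)$. By induction,
\begin{equation}\label{dec}
e_{l+1}=b_{l+1}+Z_{l+1}+R_{l+1},\qquad
Z_{l+1}=\sum_{t=1}^l\epsilon_t\Gamma_{t,l}\K_{x_t},\qquad
R_{l+1}=\sum_{t=1}^l\Gamma_{t,l}\mathcal B_t,
\end{equation}
where $b_{l+1}=-\phi_l(L)h^\dagger$ and
\[
\phi_l(\mu)=\prod_{j=1}^l\big(1-\eta_j(\mu+\lambda_j)\big)+\sum_{t=1}^l\lambda_t\Gamma_{t,l}(\mu).
\]
This is the usual martingale decomposition \citep{yp08,ty14}. We use it in $L^q$ spaces, so only the mean update has to be stable. We call $b$, $Z$ and $R$ the bias, the noise term and the remainder.

\section{Intermediate Estimates for Error Analysis}\label{basic}

We first record two known inequalities. The first follows from the square function inequality of \citet{burk91}. The second follows from \citet[Theorem 1.1]{kr05}.

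\begin{proposition}\label{tools}
\begin{enumerate}
\item[(1)] Let $(\chi_t)$ be martingale differences in a Hilbert space, let $1<q<\infty$ and put $u=\min\{q,2\}$. Then
\[
\Big(\be\Big\|\sum_t\chi_t\Big\|^q\Big)^{u/q}\le C_q\sum_t\big(\be\|\chi_t\|^q\big)^{u/q}.
\]
\item[(2)] Let $\chi_t$ be independent centered vectors in a separable Hilbert space. Suppose that $\|\chi_t\|\le U$ and $\sum_t\be\langle\chi_t,f\rangle^2\le v\|f\|^2$ for all $f$. Then $Z=\sum_t\chi_t$ satisfies $\|Z\|\le2\be\|Z\|+\sqrt{2v\ell}+4U\ell$ with probability at least $1-e^{-\ell}$.
\end{enumerate}
\end{proposition}

Applying (1) on the product of the sample space with $\X$ shows that it also holds with $\|\cdot\|_q$ in place of the Hilbert norm. When we apply it to \eqref{dec}, we use that conditional centering at most doubles an $L^q$ norm, and that $\be\|e_t(x_t)\|_\Y^q=\be\|e_t\|_q^q$.

In the online setting put $n_t=t+2$. Then $\eta_t\lambda_t=1/n_t$, and so
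\begin{equation}\label{pi}
\pi_{t,l}=n_t^{1-\theta}/n_l\le\eta_l .
\end{equation}
In the finite-horizon setting, $\pi_{t,l}=\eta_l$. In both settings the step sizes are nonincreasing. Since $1-\eta(\mu+\lambda)\le(1-\eta\lambda)e^{-\eta\mu}$, we obtain
\begin{equation}\label{gam}
0\le\Gamma_{t,l}(\mu)\le\pi_{t,l}\,e^{-\mu(l-t)\eta_l},\qquad 0\le\mu\le1 .
\end{equation}

\subsection{Bounding the Bias}

\begin{lemma}\label{bias}
Let Assumption \ref{a2} hold.
\begin{enumerate}
\item[(1)] If $\eta_t=\eta\le1$ and $\lambda_t=0$, then $\|b_{l+1}\|_2^2\lesssim(1+\eta l)^{-\alpha}$.
\item[(2)] In the online setting, $0\le\phi_l(\mu)\le\min\{1,4\lambda_l/\mu\}$ on $(0,1]$. Hence $\|b_{l+1}\|_2^2\le G^2(4\lambda_l)^\alpha$ if $\alpha\le2$.
\end{enumerate}
In both cases $\|b_{l+1}\|_2\le G$.
\end{lemma}

\begin{proof}
In (1), $\|b_{l+1}\|_2^2\le G^2\sup_{0\le\mu\le1}\mu^\alpha e^{-2\mu\eta l}$. In (2), we have $\lambda_t\pi_{t,l}=1/n_l$ and $\prod_{j\le l}(1-1/n_j)=2/n_l$. The bound used for \eqref{gam} then gives
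\[
\phi_l(\mu)\le\frac1{n_l}\Big(2e^{-\mu l\eta_l}+\sum_{j=0}^{l-1}e^{-\mu j\eta_l}\Big).
\]
The right side is at most $1$. It is also at most $\frac2{n_l}\big(1+\frac1{\mu\eta_l}\big)\le\frac{4}{n_l\eta_l\mu}=\frac{4\lambda_l}{\mu}$.
\end{proof}

\subsection{Bounding the Kernel Sections}

\begin{lemma}\label{smooth}
Let Assumption \ref{a1} hold. In either setting, for almost every $x$,
\[
\|\Gamma_{t,l}\K_x\|_2^2\le4Q\,\pi_{t,l}^2\big(1+(l-t)\eta_l\big)^{s-2},\qquad
\|L\Gamma_{t,l}\|\le\frac{2\pi_{t,l}}{1+(l-t)\eta_l}.
\]
Moreover, $V_T:=4Q\eta_T^2\sum_{j=0}^{T-1}(1+j\eta_T)^{s-2}\lesssim T^{-\gamma}$.
\end{lemma}

\begin{proof}
Put $S=(l-t)\eta_l$ and $\lambda=1/(1+S)$. For $0\le\mu\le1$,
\[
(\mu+\lambda)e^{-\mu S}\le\lambda(2+\mu S)e^{-\mu S}\le2\lambda .
\]
By \eqref{gam}, $\|(L+\lambda I)\Gamma_{t,l}\|\le2\lambda\pi_{t,l}$. This gives the second bound, and with Assumption \ref{a1} the first. Since $1<s\le2$, comparison with an integral gives $V_T\lesssim\eta_T(1+T\eta_T)^{s-1}\asymp T^{-1+s(1-\theta)}=T^{-\gamma}$.
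\end{proof}

\begin{lemma}\label{lq}
In the online setting of Theorem \ref{thm1}, let $2<q<s'$. Then $\|h^\dagger\|_q\lesssim1$ and $\|b_{l+1}\|_q^2\lesssim n_l^{1-2\theta}$. Also, $\|\Gamma_{t,l}\K_x\|_q\lesssim\pi_{t,l}$ uniformly over almost all $x$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $P_j$ be the spectral projection of $L$ for $(2^{-j-1},2^{-j}]$. Assumption \ref{a1} with $\lambda=2^{-j}$ gives
\begin{equation}\label{block}
\|P_j\K_x\|_2\le2\sqrt Q\,2^{-j(1-s/2)} .
\end{equation}
Since $P_jf(x)=\int(P_j\K_x)\,L^{-1}P_jf\,d\rho_\X$, it follows that $\|P_jf\|_\infty\le4\sqrt Q\,2^{js/2}\|P_jf\|_2$. By H\"older's inequality, $\|P_jf\|_q\lesssim2^{js(1/2-1/q)}\|P_jf\|_2$. The condition $q<s'$ means that $1-s+s/q>0$. Summing over $j$, we obtain
\begin{equation}\label{besov}
\|f\|_q\lesssim\sup_{j\ge0}2^{j(1-s/2)}\|P_jf\|_2\qquad\text{for } f\perp\ker L .
\end{equation}
As $\ker L$ is separable, $\K_x\perp\ker L$ for almost every $x$. The bound on $\Gamma_{t,l}\K_x$ now follows from \eqref{gam}, \eqref{block} and \eqref{besov}.

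Put $\upsilon=(\alpha+s-2)/2\in(0,1]$. We have $\|P_jh^\dagger\|_2\le G2^{-j\alpha/2}\le G2^{-j(1-s/2)}$. By Lemma \ref{bias},
\[
\|P_jb_{l+1}\|_2\le G2^{-j\alpha/2}(8\lambda_l2^j)^\upsilon=G(8\lambda_l)^\upsilon2^{-j(1-s/2)} .
\]
Since $\lambda_l^{2\upsilon}=n_l^{1-2\theta}$, the other two bounds follow from \eqref{besov}.
\end{proof}

\section{Convergence Analysis in Expectation}\label{expected}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $E_t=\be\|e_t\|_2^2$. The $t$-th summand of $Z_{l+1}+R_{l+1}$ is obtained by conditionally centering $(\epsilon_t-e_t(x_t))\Gamma_{t,l}\K_{x_t}$. These summands are orthogonal, so Lemma \ref{smooth} gives
\begin{equation}\label{rec}
E_{l+1}\le\|b_{l+1}\|_2^2+4Q\eta_l^2\sum_{t=1}^l\big(1+(l-t)\eta_l\big)^{s-2}(\sigma^2+E_t).
\end{equation}
In particular, $E_{l+1}\le G^2+4Q\sum_{t\le l}\eta_t^2(\sigma^2+E_t)$. By induction,
\begin{equation}\label{gronwall}
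\sigma^2+E_{l+1}\le(\sigma^2+G^2)\prod_{t=1}^l(1+4Q\eta_t^2).
\end{equation}

We claim that $\max_{t\le T+1}E_t\lesssim1$. In the online setting $\theta>1/2$, so this follows from \eqref{gronwall}. In the finite-horizon setting, \eqref{rec} gives
\[
\max_{t\le T+1}E_t\le G^2+V_T\Big(\sigma^2+\max_{t\le T+1}E_t\Big).
\]
This proves the claim when $V_T\le1/2$. The remaining values of $T$ are bounded in terms of $Q,r,s$, and \eqref{gronwall} covers them.

Substituting the claim into \eqref{rec} gives $E_{T+1}\lesssim\|b_{T+1}\|_2^2+V_T$. Both terms are $O(T^{-\gamma})$ by Lemmas \ref{bias} and \ref{smooth}, since $\alpha(1-\theta)=\gamma$.
\end{proof}

\section{Convergence Analysis in High Probability}\label{prob}

The argument of \citet{ys25} uses that each random update is a contraction of the RKHS. That property is unavailable here. We instead bound the iterates in $L^q$, which shows that the remainder has lower order than the noise term.

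\begin{proof}[Proof of Theorem \ref{thm2}]
\textbf{Step 1: the iterates in $L^q$.} Put $m_t=(\be\|e_t\|_q^q)^{1/q}$. We show that
\begin{equation}\label{mt}
m_t^2\lesssim n_t^{1-2\theta}.
\end{equation}
For $q=2$ this follows from Theorem \ref{thm1}, because $2\theta-1\le\gamma$. For $q>2$, Proposition \ref{tools}(1) and Lemma \ref{lq} give $m_1\lesssim1$ and
\[
m_{l+1}^2\lesssim n_l^{1-2\theta}+\sum_{t=1}^l\pi_{t,l}^2(1+m_t^2).
\]
Since $\pi_{t,l}\le\eta_t$ and $\sum_t\eta_t^2<\infty$, induction as in \eqref{gronwall} shows that $\sup_tm_t\lesssim1$. Substituting this back and using $\pi_{t,l}\le\eta_l$ proves \eqref{mt}.

\textbf{Step 2: the remainder.} Since $\alpha+s\le4$, we have $\theta\le3/4$. By \eqref{pi} and \eqref{mt},
\[
\pi_{t,T}^2m_t^2\lesssim n_t^{3-4\theta}n_T^{-2}\le\eta_T^2n_T^{1-2\theta}.
\]
Apply Proposition \ref{tools}(1) in the Hilbert space $L^2(\rho_\X;\Y)$. With Lemma \ref{smooth} we get
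\[
\big(\be\|R_{T+1}\|_2^q\big)^{2/q}\lesssim\sum_{t=1}^T\pi_{t,T}^2m_t^2\big(1+(T-t)\eta_T\big)^{s-2}\lesssim T^{1-2\theta-\gamma}\le T^{-\theta}.
\]
The last inequality holds because $\gamma=\alpha(1-\theta)\ge1-\theta$. By Markov's inequality, $\|R_{T+1}\|_2^2\lesssim T^{-\theta}\delta^{-2/q}$ with probability at least $1-\delta/2$.

\textbf{Step 3: the noise term.} The vectors $\chi_t=\epsilon_t\Gamma_{t,T}\K_{x_t}$ are independent and centered. By Lemma \ref{smooth}, $\|\chi_t\|_2\le2\sqrt Q\sigma_b\eta_T$ and $\be\|Z_{T+1}\|_2^2\le\sigma^2V_T$. For $\|f\|_2=1$ we have $\langle\chi_t,f\rangle=\langle\epsilon_t,(L\Gamma_{t,T}f)(x_t)\rangle_\Y$, so
\[
\sum_{t=1}^T\be\langle\chi_t,f\rangle^2\le4\sigma^2\eta_T^2\sum_{j\ge0}(1+j\eta_T)^{-2}\le8\sigma^2\eta_T .
\]
By Proposition \ref{tools}(2), for $\ell\ge1$ and with probability at least $1-e^{-\ell}$,
\begin{equation}\label{Z}
\|Z_{T+1}\|_2^2\lesssim T^{-\gamma}+T^{-\theta}\ell^2 .
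\end{equation}
Take $\ell=\log(e/\delta)$, so that $\ell^2\lesssim\delta^{-2/q}$. Together with Step 2 and Lemma \ref{bias}, this proves the high-probability bound.

\textbf{Step 4: the almost sure rate.} Taking $\ell=2\log n_T$ in \eqref{Z} and applying the Borel--Cantelli lemma gives $\|Z_t\|_2^2=O(t^{-\gamma})$ almost surely. Next, $R_{t+1}=(I-\eta_t(L+\lambda_tI))R_t+\eta_t\mathcal B_t$, and the operator here has norm at most $n_{t-1}/n_t$. Also $\|\K_x\|_2^2\le4Q$. Hence $W_t=n_{t-1}^\gamma\|R_t\|_2^2$ satisfies
\[
\be_{t-1}W_{t+1}\le W_t+4Qn_t^\gamma\eta_t^2\|e_t\|_2^2 .
\]
By Theorem \ref{thm1}, the last term has expectation $O(\eta_t^2)$, which is summable. So $W_t-4Q\sum_{j<t}n_j^\gamma\eta_j^2\|e_j\|_2^2$ is an $L^1$-bounded supermartingale, and $W_t$ converges almost surely. This gives $\|R_t\|_2^2=O(t^{-\gamma})$ and completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tail}]
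By \eqref{iter}, $e_{T+1}=W+\epsilon_{T-1}U$, where $(W,U)$ is independent of $\epsilon_{T-1}$ and
\[
U=\eta_{T-1}\big((1-\eta_T\lambda_T)\K_{x_{T-1}}-\eta_TJ(x_T-x_{T-1})\K_{x_T}\big).
\]
Thus $\|U\|_2\ge\eta_{T-1}\|J\|_2\big(\eta_TJ(x_T-x_{T-1})-1\big)$. By \eqref{sing}, $\bp(\|U\|_2\ge u)\ge cu^{-s'}$ for large $u$, where $c>0$ depends on the schedule.

Let $\epsilon'$ be an independent copy of $\epsilon_{T-1}$. Since $\sigma>0$, there is $c'>0$ with $\bp(\|\epsilon_{T-1}-\epsilon'\|_\Y\ge c')\ge c'$. The vector $W+\epsilon'U$ has the same law as $e_{T+1}$, so the triangle inequality gives
\[
2\bp(\|e_{T+1}\|_2\ge u)\ge\bp\big(\|\epsilon_{T-1}-\epsilon'\|_\Y\|U\|_2\ge2u\big)\ge c'c\,(2u/c')^{-s'}
\]
for large $u$. Choose $u$ so that the right side equals $2\delta$.
\end{proof}

\section{Convergence Analysis for Mat\'ern Kernels}\label{matern}

Recall that $s=d/(2k)$ and $\alpha=\tau/k$. Define
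\[
\lambda_*=
\begin{cases}
T^{-1/(\alpha+s)}, & \text{when } s<2,\\
(T/\log T)^{-1/(\alpha+2)}, & \text{when } s=2,\\
T^{-2/(s(\alpha+2))}, & \text{when } s>2.
\end{cases}
\]
Theorem \ref{thm3} asserts that $\mathcal R_T\asymp\lambda_*^\alpha$. In each case there is $c_0>0$ such that, for large $T$,
\begin{equation}\label{range}
\lambda_*\le T^{-c_0},\qquad \lambda_*^{-s}\le T^{1-c_0}.
\end{equation}

\subsection{The Lower Bound}

Fix a stable schedule and a convex combination $\bar h=\sum_{l=0}^T\varpi_lh_{l+1}$. Define the random maps $\mathcal A_jf=(1-\eta_j\lambda_j)f-\eta_jf(x_j)\K_{x_j}$. Then
\[
\bar h=\sum_{t=1}^Ty_tw_t,\qquad w_t=\sum_{l=t}^T\varpi_l\,\eta_t\,\mathcal A_l\cdots\mathcal A_{t+1}\K_{x_t}.
\]
The scalar function $w_t$ depends only on $x_t,\dots,x_T$. Since $J\in L^1$, we may integrate out $x_T,\dots,x_{t+1}$ in turn, which gives
\begin{equation}\label{mean}
\be[w_t\mid x_t]=\psi_t(L)\K_{x_t},\qquad \psi_t(\mu)=\sum_{l=t}^T\varpi_l\Gamma_{t,l}(\mu).
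\end{equation}
By stability, each $\psi_t$ is nonnegative and nonincreasing on $[0,1]$. With $\psi=\sum_t\psi_t$, we have $\be\bar h=L\psi(L)h^\dagger$.

The next lemma bounds the $L^1$ error below by the variance carried by any $T$ frequencies. For independent summands, estimates of this type go back to \citet{js89}. Our weights are dependent, and we handle this with a stopping rule.

\begin{lemma}\label{key}
Let $h^\dagger=0$. For every set $\Xi=-\Xi\subset\mathbb Z^d$ with at most $T$ elements,
\[
\be\|\bar h\|_1\ge\frac{\be\|\epsilon\|_\Y}{8\sqrt2}\Big(\frac1T\sum_{\xi\in\Xi}\mu_\xi^2\psi(\mu_\xi)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Condition on the inputs. Symmetrization, the Kahane--Khintchine inequality and Jensen's inequality give
\begin{equation}\label{khin}
\be_\epsilon\Big\|\sum_t\epsilon_tw_t(x)\Big\|_\Y\ge\frac1{2\sqrt2}\,\be_\epsilon\Big(\sum_t\|\epsilon_t\|_\Y^2w_t(x)^2\Big)^{1/2}\ge\frac{\be\|\epsilon\|_\Y}{2\sqrt2}\Big(\sum_tw_t(x)^2\Big)^{1/2}.
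\end{equation}
Put $A^2=\sum_{\xi\in\Xi}\mu_\xi^2\psi(\mu_\xi)^2$, and assume $A>0$. Define the real even function
\[
\varphi(z)=\frac1{A\sqrt{2T}}\sum_{\xi\in\Xi}\mu_\xi\psi(\mu_\xi)e^{2\pi\mathrm i\xi\cdot z}.
\]
Then $\widehat\varphi\ge0$ and $\|\varphi\|_2^2=1/(2T)$. The Cauchy--Schwarz inequality and $|\Xi|\le T$ give $|\varphi|\le1$.

Fix $x$. Put $\varphi_t=\varphi(x_t-x)$, and let $\mathbf 1_t$ be the indicator of the event $\sum_{j<t}\varphi_j^2\le1$. Considering the last $t$ with $\mathbf 1_t=1$ shows that $\sum_t\mathbf 1_t\varphi_t^2\le2$. Therefore
\begin{equation}\label{dual}
\sqrt2\Big(\sum_tw_t(x)^2\Big)^{1/2}\ge\sum_t\mathbf 1_t\varphi_tw_t(x).
\end{equation}
The indicator $\mathbf 1_t$ depends only on $x_1,\dots,x_{t-1}$, so it is independent of $\varphi_tw_t(x)$. Its mean does not depend on $x$, and is at least $1/2$ by Markov's inequality. By \eqref{mean},
\[
\int\be[\varphi_tw_t(x)]\,dx=\sum_{\xi\in\Xi}\widehat\varphi(\xi)\mu_\xi\psi_t(\mu_\xi)\ge0 .
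\]
Taking expectations in \eqref{dual} and integrating in $x$, we obtain
\[
\int\be\Big(\sum_tw_t(x)^2\Big)^{1/2}dx\ge\frac1{2\sqrt2}\sum_{\xi\in\Xi}\widehat\varphi(\xi)\mu_\xi\psi(\mu_\xi)=\frac{A}{4\sqrt T}.
\]
Combining this with \eqref{khin} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm3}]
Choose $\xi_0\ne0$ such that $\mu_*:=\mu_{\xi_0}\asymp\lambda_*$. By \eqref{range}, $|\xi_0|^d\asymp\lambda_*^{-s}\le T^{1-c_0}$.

\textbf{Case 1:} $\mu_*\psi(\mu_*)\le1/2$. For a unit vector $v\in\Y$, the function $h^\dagger(x)=\mu_*^{\alpha/2}\cos(2\pi\xi_0\cdot x)v$ lies in $\mathcal F_\tau$. Since $\be\bar h=\mu_*\psi(\mu_*)h^\dagger$, Jensen's inequality gives
\[
\be\|\bar h-h^\dagger\|_1\ge\tfrac12\|h^\dagger\|_1=\mu_*^{\alpha/2}/\pi .
\]

\textbf{Case 2:} $\mu_*\psi(\mu_*)>1/2$. Take $h^\dagger=0$ and $\Xi=\{\xi:|\xi_0|\le|\xi|\le T^{1/d}/3\}$, which has at most $T$ elements for large $T$. Since $\psi$ is nonincreasing, $\psi(\mu_\xi)\ge1/(2\mu_*)$ on $\Xi$. Lemma \ref{key} gives
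\[
\big(\be\|\bar h\|_1\big)^2\gtrsim\frac1{T\lambda_*^2}\sum_{\xi\in\Xi}|\xi|^{-4k}\asymp\frac1{T\lambda_*^2}
\begin{cases}
\lambda_*^{2-s}, & \text{when } s<2,\\
\log T, & \text{when } s=2,\\
T^{1-2/s}, & \text{when } s>2.
\end{cases}
\]
By the definition of $\lambda_*$, the right side equals $\lambda_*^\alpha$ in each case. No constant depends on the schedule or on the weights $\varpi_l$.
\end{proof}

\subsection{The Upper Bound}

\begin{lemma}\label{mult}
For $1<q<\infty$, the operators $(I-\eta L)^n$ with $n\ge0$ and $0<\eta\le1/2$ are uniformly bounded on the scalar space $L^q$.
\end{lemma}

\begin{proof}
For $0\le\mu\le1$, the function $F(\mu)=(1-\eta\mu)^n$ satisfies
\[
|\mu^jF^{(j)}(\mu)|\le2^j(n\eta\mu)^je^{-n\eta\mu}\le2^jj!.
\]
On $\mathbb R^d$, each derivative of order $j$ of $\mu_\xi=(1+|\xi|^2)^{-k}$ is $O((1+|\xi|)^{-j}\mu_\xi)$. By the chain rule, each derivative of order $j$ of $F(\mu_\xi)$ is $O((1+|\xi|)^{-j})$, uniformly in $n$ and $\eta$. The claim follows from the Mikhlin multiplier theorem and transference to the torus \citep{graf14}.
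\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm3}]
For $s<2$, apply Theorem \ref{thm1}. Let $s\ge2$, so that $s'\le2$. Take $\lambda_t=0$ and $\eta_t=\eta=1/(T\lambda_*)$. By \eqref{range}, $\eta\le1/2$ for large $T$. Lemma \ref{bias} gives $\|b_{T+1}\|_2^2\lesssim\lambda_*^\alpha$.

Put $\alpha_0=\min\{\alpha,1\}/2$. By \eqref{range}, we can fix $q\in(1,s')$ so close to $s'$ that, for large $T$,
\begin{equation}\label{qchoice}
\lambda_*^{\alpha_0}T^{2(1-q/s')}\le1 .
\end{equation}
The definition of $\lambda_*$ gives $T^{-1/s}/\lambda_*\le\lambda_*^{\alpha/2}$. Since $1/s+1/s'=1$,
\begin{equation}\label{Delta}
\Delta:=T\eta^q=\big(T^{-1/s}/\lambda_*\big)^qT^{1-q/s'}\le\lambda_*^{\alpha q/2}T^{1-q/s'}\le\lambda_*^{\alpha_0}T^{1-q/s'} .
\end{equation}
In particular, $\Delta\to0$ by \eqref{qchoice}.

\textbf{The remainder.} By \eqref{sing}, $J\in L^q$. Lemma \ref{mult} therefore gives $\|\Gamma_{t,l}\K_x\|_q\lesssim\eta$. Put $m_t^q=\be\|e_t\|_q^q$. Proposition \ref{tools}(1) and Lemma \ref{bias} yield
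\[
m_{l+1}^q\lesssim(1+\eta l)^{-\alpha_0}+\eta^q\sum_{t=1}^l(1+m_t^q),\qquad 0\le l\le T .
\]
Each $m_t$ is finite by induction. Since $\Delta\to0$, we get $\max_{t\le T+1}m_t\lesssim1$ for large $T$, and then $m_{l+1}^q\lesssim(1+\eta l)^{-\alpha_0}+\Delta$. Applying Proposition \ref{tools}(1) to the remainder alone gives
\[
\be\|R_{T+1}\|_q^q\lesssim\eta^q\sum_{t=1}^Tm_t^q\lesssim\Delta(\lambda_*^{\alpha_0}+\Delta)\le2\lambda_*^{\alpha q/2},
\]
where the last step uses \eqref{Delta} and \eqref{qchoice}.

\textbf{The noise term.} Write $J=J^\sharp+J^\flat$, where $J^\sharp$ is the restriction of $J$ to $\{|z|\le T^{-1/d}\}$. Split the sections $\K_{x_t}$ in the same way, leaving the operators $\Gamma_{t,T}$ unchanged. This gives $Z_{T+1}=Z^\sharp+Z^\flat$, and both parts are sums of independent centered terms.

By \eqref{sing}, $\|J^\sharp\|_q^q\lesssim T^{-(1-q/s')}$. Lemma \ref{mult}, Proposition \ref{tools}(1) and \eqref{Delta} give
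\[
\be\|Z^\sharp\|_q^q\lesssim\Delta\,T^{-(1-q/s')}\le\lambda_*^{\alpha q/2}.
\]
Again by \eqref{sing}, $\|J^\flat\|_2^2$ is $O(\log T)$ for $s=2$ and $O(T^{1-2/s})$ for $s>2$. Hence
\[
\be\|Z^\flat\|_2^2\le\sigma^2T\eta^2\|J^\flat\|_2^2=\frac{\sigma^2\|J^\flat\|_2^2}{T\lambda_*^2}\lesssim\lambda_*^\alpha .
\]
By \eqref{dec} and H\"older's inequality, $\be\|e_{T+1}\|_1\lesssim\lambda_*^{\alpha/2}$ uniformly over $\mathcal F_\tau$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{sobolev}}\label{appA}

\begin{proof}
Since $J\ge0$ and $\int J=1$, we have $\sup_x\|\K_x\|_1\le1$ and $\|L\|\le1$. Fix $0<\lambda\le1$. Write $\K=\K^{\rm lo}+\K^{\rm hi}$, where $\K^{\rm lo}$ contains the frequencies $|\xi|\le\lambda^{-1/(2k)}$. Both parts have nonnegative Fourier transforms, so the integral operator $L^{\rm lo}$ of $\K^{\rm lo}$ satisfies $0\preceq L^{\rm lo}\preceq L$. Direct integration and Plancherel's theorem give
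\[
\K^{\rm lo}(x,x)\lesssim\lambda^{1-s},\qquad \|\K^{\rm hi}_x\|_2^2\lesssim\lambda^{2-s}.
\]
Thus $\|(L+\lambda I)^{-1}\K_x^{\rm hi}\|_2^2\lesssim\lambda^{-s}$. Let $\iota_0$ be the inclusion of the RKHS of $\K^{\rm lo}$ into $L^2$. Then $L^{\rm lo}=\iota_0\iota_0^*$ and $\iota_0^*(\iota_0\iota_0^*+\lambda I)^{-1}\iota_0\preceq I$. Since $(L+\lambda I)^{-2}\preceq\lambda^{-1}(L^{\rm lo}+\lambda I)^{-1}$, we get
\[
\|(L+\lambda I)^{-1}\K^{\rm lo}_x\|_2^2\le\lambda^{-1}\K^{\rm lo}(x,x)\lesssim\lambda^{-s}.
\]
This proves Assumption \ref{a1}.

Give $H^k(\mathbb R^d;\Y)$ the squared norm $D\int(1+|\xi|^2)^k\|\widehat h(\xi)\|^2d\xi$. Its natural map $\iota$ into $L^2(\rho_\X;\Y)$ satisfies $\iota\iota^*=L$. By polar decomposition, $\iota$ and $L^{1/2}$ have the same range, which gives Assumption \ref{a2} with $r=0$.
\end{proof}

\section{Proof of Theorem \ref{thm4}}\label{appB}

\begin{proof}
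(1) The budget \eqref{budget} follows from $(\rho+\rho^{-1})/2-1\le(\rho-1)/2$. Put $s=2p/(1-p)\in(1,2]$. Then $\omega_j^2\le\omega_j^s\le cB_j^p$ with $c$ independent of $j$, so $\sum_j\omega_j^s$ and $\sum_j\omega_j^2$ converge. For both laws, the univariate polynomials satisfy $\mathsf p_n^2\le2n+1$ on $[-1,1]$. Hence
\[
\sup_\zeta\sum_\nu(\omega^\nu)^s\mathsf p_\nu(\zeta)^2\le\prod_{j=1}^\infty\frac{1+\omega_j^s}{(1-\omega_j^s)^2}<\infty .
\]
By \eqref{emb} and \eqref{source}, Assumptions \ref{a1} and \ref{a2} hold with $r=1/2$ and with $Q$ and $G$ independent of $N$. Also $\|L\|=1$, $\gamma=1-p$ and $\theta=(1+p)/2$. Theorems \ref{thm1} and \ref{thm2} now apply.

\medskip
(2) The budget implies $\sum_{j\le N}\rho_jB_j\le A_0$. H\"older's inequality gives
\[
\sum_{j\le N}B_j^{1/3}\le A_0^{1/3}\Lambda_1^{2/3},\qquad \sum_{j\le N}B_j^{1/2}\le A_0^{1/2}\Lambda_2^{1/2},
\]
which is \eqref{holder}.

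Let $\K^{(i)}$ be the kernel \eqref{kernel} with $\omega_j^i$ in place of $\omega_j$, that is, the kernel of $L^i$. It is a product of univariate kernels $\sum_n\omega^n\mathsf p_n(u)\mathsf p_n(u')$, each of which integrates to $1$ in $u'$. These kernels are positive. In the Chebyshev case, they are averages of two values of the Poisson kernel of the circle. In the Legendre case, the addition formula expresses them as averages over longitude of the Poisson kernel of the sphere.

On the diagonal, $\K^{(i)}(\zeta,\zeta)\ge\prod_j(1+\omega_j^i\mathsf p_1(\zeta_j)^2)$. We have $\mathsf p_1^2\le3$, $\be\,\mathsf p_1(\zeta_j)^2=1$, and $1/(1+u)\le1-u/4$ for $0\le u\le3$. By independence of the coordinates,
\[
\be\big[1/\K^{(i)}(\zeta,\zeta)\big]\le e^{-\Lambda_i/4}.
\]
Put $A=e^{\Lambda_i/8}$ and $\mathbb K=(\K^{(i)}(\zeta_t,\zeta_l))_{t,l\le T}$. By Markov's inequality, some diagonal entry of $\mathbb K$ is below $2A$ with probability at most $2T/A$. The off-diagonal entries are positive with mean $1$, so their sum exceeds $A$ with probability at most $T^2/A$. Outside these two events, Gershgorin's theorem gives $\mathbb K\succeq AI$.

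Now let $h=\sum_tv_t\K_N(\zeta_t,\cdot)$. In the inner product of $\|\cdot\|_{(i)}$,
\[
\|h\|_{(i)}^2=\sum_{t,l}\mathbb K_{tl}\langle v_t,v_l\rangle_\Y,\qquad
\langle h,h^\dagger\rangle_{(i)}=\sum_t\big\langle v_t,(L^{i-1}h^\dagger)(\zeta_t)\big\rangle_\Y .
\]
Since $\K_N$ is positive and integrates to $1$, \eqref{source} gives $\|(L^{i-1}h^\dagger)(\zeta)\|_\Y\le M$. On the event $\mathbb K\succeq AI$, we conclude that
\[
\|h-h^\dagger\|_{(i)}^2\ge\|h^\dagger\|_{(i)}^2+\sum_t\big(A\|v_t\|_\Y^2-2M\|v_t\|_\Y\big)\ge\|h^\dagger\|_{(i)}^2-TM^2/A .
\]
Finally, $\|h^\dagger\|_{\mathcal H_N}\ge\|h^\dagger\|_2$ because $\omega^\nu\le1$. The proof is complete.
\end{proof}

\end{document}
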